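# On the Error Exponents Allowed by a Distance Spectrum: A Reverse Shulman–Feder Bound for the Binary-Input AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distance spectrum of a binary code gives upper bounds on its error probability over the AWGN channel, such as the union bound and the tangential-sphere bound (TSB). We show that it also gives a lower bound with a sharp exponent. Define the effective rate $R_{\rm eff}$ of a code as the rate at which a random code has the same union bound. The maximal error probability of every binary code of length $n$ is at least $e^{-nE_r(R_{\rm eff})}/(Kn^2)$, where $E_r$ is the random coding exponent and $K$ depends only on the SNR. For binary linear codes, this determines exactly which maximum-likelihood (ML) error exponents are compatible with a given union-bound exponent. We also prove that the union bound and the TSB of a growing linear code are exact up to a factor $1+O(n^{-1/2})$ in two cases: when the ML exponent exceeds the random coding exponent at the critical rate, and when the union bound has a positive exponent at half the SNR.

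## 1 Introduction

The ML error probability of a long code is usually estimated through its distance spectrum [15]. The TSB of Poltyrev [13] is among the best known estimates of this kind, and its exponent was computed by Divsalar [7]. Twitto and Sason [18] showed that two refinements based on Hunter's inequality, the improved TSB (ITSB) and the added-hyper-plane (AHP) bound, have the same exponent as the TSB. Their result raises a more basic question: how far can the true error probability lie below these bounds, and when is there no room for improvement?

We answer this question by a converse. Let $U$ be the union bound of a code of length $n$, let $R_0$ be the cutoff rate of the binary-input AWGN channel, and put

$$R_{\rm eff}\triangleq R_0+\frac1n\ln U. \tag{1}$$

A random code of rate $R$ has average union bound $e^{-n(R_0-R)+o(n)}$, which explains the name. Theorem 1 states that every binary code, linear or not, has maximal error probability

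$$P_{\max}\ \ge\ \frac{1}{Kn^2}\,e^{-nE_r(R_{\rm eff})},$$

where $K$ depends only on the SNR. No assumption is made on the rate or the minimum distance. Thus, for a given value of the union bound, no code gains more in the exponent than a random code does. The bound has the form of the Shulman–Feder upper bound [17], with a maximum over the spectrum replaced by an average.

Theorem 2 shows that linear codes attain the exponent of this bound for every value of the union-bound exponent. It also finds, over a range of weights and multiplicities, the best exponent of a linear code with one prescribed spectral line. Theorem 3 gives two conditions under which the union bound of a linear code is asymptotically equal to its error probability, including the constant factor.

The closest earlier work is as follows. Domb, Zamir and Feder [8] proved tightness of the random coding exponent for the average linear code. For individual codes, Séguin [16] and Cohen and Merhav [6] derived lower bounds from de Caen's inequality. Barg and McGregor [2], Barg [1] and Burnashev [4, 5] studied lower bounds of union-bound type in order to estimate the reliability function. Such bounds cannot hold for all codes, since $U$ may exceed one, and Theorem 1 supplies the correction that is needed in general.

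In another direction, Samorodnitsky's inequality [14] bounds the weight enumerator of a linear code by a conditional entropy; see also [11, 12]. For linear codes, it can be used to derive the zero-exponent end of our converse, namely that reliable decoding forces $R_{\rm eff}$ to be asymptotically at most the capacity. Hassani, Kudekar, Mondelli and Urbanke [10] recently compared Arimoto's conditional entropies of a linear code across channels.

Our proof uses the moments that define these entropies, but deletes the most likely codeword at each channel output. The resulting quantity moves from the exact error probability to an upper bound on $U$ as Gallager's parameter moves from 0 to 1. We control its derivative by tensorization of entropy, following the pattern of Gross's proof of hypercontractivity [9].

Section 2 contains preliminaries. Section 3 proves the converse and its optimality. Section 4 treats asymptotic exactness and the consequences for the TSB, and Section 5 concludes. Three lemmas are proved in the Appendix.

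## 2 Preliminaries

### 2.1 Assumptions and Notation

Logarithms are natural, rates are in nats, and $\mathsf h$ is the binary entropy function. We fix $c\triangleq E_{\rm s}/N_0>0$. The constants $K,K_0,K_1,\dots$ depend only on $c$. The output is scaled so that, for input $b\in\{\pm1\}$, it is Gaussian with mean $2cb$ and variance $2c$. Its density is

$$W_b(y)=g(y)e^{by},\qquad g(y)\triangleq e^{-c}\,\frac{e^{-y^2/(4c)}}{\sqrt{4\pi c}}. \tag{2}$$

A code is a set of $M\ge2$ words $\mathbf x\in\{\pm1\}^n$, and $W_{\mathbf x}$ is the corresponding product density. Let $A_h$ be the number of ordered pairs of codewords at Hamming distance $h$, divided by $M$. The average and maximal error probabilities of ML decoding are $P_{\rm e}$ and $P_{\max}$. For a linear code these probabilities coincide, and $A_h$ counts the codewords of weight $h$.

For $\rho\in[0,1]$, write $\beta\triangleq1/(1+\rho)$ and $f_b\triangleq W_b^\beta$. Gallager's functions are

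$$E_0(\rho)\triangleq-\ln\int\Big(\frac{f_++f_-}{2}\Big)^{1+\rho},\qquad E_r(R)\triangleq\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\},$$

where $R$ may be any real number. We also set

$$J(\rho)\triangleq E_0(\rho)-\rho E_0'(\rho),\qquad \delta_c\triangleq\frac1{1+e^{c}},$$

$$R_0\triangleq E_0(1)=\ln\frac2{1+e^{-c}},\qquad R_{\rm crit}\triangleq E_0'(1),\qquad E_{\rm crit}\triangleq J(1)=E_r(R_{\rm crit})>0 .$$

The function $E_r$ decreases strictly up to the capacity and vanishes beyond it. It satisfies $E_r(R)\ge R_0-R$, with equality exactly when $R\le R_{\rm crit}$.

### 2.2 Upper Bounds

The union bound and its Bhattacharyya form are

$$U\triangleq\sum_{h\ge1}A_hQ(\sqrt{2ch}),\qquad B(s)\triangleq\sum_{h\ge1}A_he^{-sh}.$$

The standard estimates of the $Q$-function give

$$P_{\rm e}\le U\le B(c)\le K_0\sqrt n\,U. \tag{3}$$

For a linear code, the Shulman–Feder bound [17, 15] states that

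$$P_{\rm e}\le e^{-nE_r(R_{\rm SF})},\qquad e^{nR_{\rm SF}}\triangleq\max_{h\ge1}\frac{2^nA_h}{\binom nh}. \tag{4}$$

By (1) and (3), $e^{nR_{\rm eff}}$ is within a factor $K_0\sqrt n$ of

$$e^{nR_0}B(c)=\sum_{h\ge1}\binom nh\delta_c^h(1-\delta_c)^{n-h}\cdot\frac{2^nA_h}{\binom nh}. \tag{5}$$

This is a binomial average of the ratios whose maximum appears in (4).

### 2.3 Entropy

For a function $\nu\ge0$ on $\mathbb R$ and $b\in\{\pm1\}$, let

$$\mathcal E_b(\nu)\triangleq\int\nu\ln\frac{\nu}{W_b\int\nu}.$$

This functional is nonnegative and homogeneous of degree one. By the log-sum inequality, it is subadditive. The tensorization of entropy [3, Chapter 4] states that, for $\nu\ge0$ on $\mathbb R^n$,

$$\int\nu\ln\frac{\nu}{W_{\mathbf x}\int\nu}\ \le\ \sum_{i=1}^n\int\mathcal E_{x_i}\big(\nu(\,\cdot\,,\mathbf y_{\sim i})\big)\,d\mathbf y_{\sim i}, \tag{6}$$

where $\mathbf y_{\sim i}$ consists of all coordinates except the $i$th.

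## 3 A Lower Bound in Terms of the Effective Rate

### 3.1 Derivation of the Bound

Let $\pi$ be a prior on the code, and discard the words of prior zero. Put $V_{\mathbf x}\triangleq\pi_{\mathbf x}W_{\mathbf x}$. At each output, rank the codewords so that $V_{(1)}\ge V_{(2)}\ge\cdots$; ties have measure zero. Then $p_j\triangleq\int V_{(j)}$ is the probability that the transmitted word has rank $j$.

For an integer $T\ge0$ smaller than the number of remaining words, define

$$G\triangleq\sum_{j>T}V_{(j)}^\beta,\qquad m_T(\rho)\triangleq\int G^{1+\rho}.$$

At $\rho=1$ we have $V_{(j)}^{1/2}G\ge(j-T)V_{(j)}$ for $j>T$. Hence

$$m_T(0)=\sum_{j>T}p_j,\qquad m_T(1)\ge\sum_{j>T}(j-T)p_j .$$

In particular, $m_1(0)$ is the least average error probability under $\pi$. For the uniform prior, $U=\sum_j(j-1)p_j$, and so

$$m_1(0)=P_{\rm e},\qquad m_1(1)\ge U,\qquad m_2(1)\ge U-P_{\rm e}. \tag{7}$$

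Introduce the joint probability density

$$P(\mathbf x,\mathbf y)\triangleq\frac{\nu_{\mathbf x}(\mathbf y)}{m_T(\rho)},\qquad \nu_{\mathbf x}\triangleq\mathbf 1\{\text{rank of }\mathbf x>T\}\,V_{\mathbf x}^\beta G^\rho ,$$

and the conditional divergence

$$D_T(\rho)\triangleq\sum_{\mathbf x}P_X(\mathbf x)\,D(P_{Y|X=\mathbf x}\,\|\,W_{\mathbf x}).$$

Differentiation under the integral gives

$$\frac{d}{d\rho}\ln m_T=\mathbb E_P\ln\frac{G}{V_X^\beta}=H_P(X|Y)\in[0,\ln M]. \tag{8}$$

On its support, $P/V_{\mathbf x}=(G/V_{\mathbf x}^\beta)^\rho/m_T$. Taking the expected logarithm and using (8), we get

$$\rho\,\frac{d}{d\rho}\ln m_T-\ln m_T=D_T(\rho)+D(P_X\|\pi). \tag{9}$$

For one uniformly distributed bit and $T=0$, we have $m_0(\rho)=2^\rho e^{-E_0(\rho)}$. In that case, (8) and (9) read

$$H_P(X|Y)=\ln2-E_0'(\rho),\qquad D_0(\rho)=J(\rho). \tag{10}$$

The first lemma says that a biased bit never has a larger divergence than a uniform one.

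**Lemma 1.** Let $\rho\in[0,1]$, $\alpha_+,\alpha_-\ge0$ and $F=\alpha_+f_++\alpha_-f_-$. Then

$$\sum_{b}\mathcal E_b(\alpha_bf_bF^\rho)\le J(\rho)\int F^{1+\rho}. \tag{11}$$

For $\rho=1$, the left side is also at most $c\,\alpha_+\alpha_-\int f_+f_-$.

*Proof.* See Appendix A.1. □

The next lemma extends this to codes. Its error term accounts for the deleted codewords.

**Lemma 2.** There is a constant $K_1>1$ such that, for $T\in\{1,2\}$, every $\rho\in[0,1]$, and every code and prior as above,

$$D_T(\rho)\le nJ(\rho)+K_1n\sqrt{p_{T+1}/m_T(\rho)}. \tag{12}$$

Moreover,

$$D_T(1)\le\frac c2\,\bar d+K_1n\sqrt{p_{T+1}/m_T(1)}, \tag{13}$$

where $\bar d$ is the mean Hamming distance under the distribution

$$\widetilde P(\mathbf x,\mathbf x')\triangleq\frac1{m_T(1)}\int\mathbf 1\{\text{both ranks exceed }T\}\sqrt{V_{\mathbf x}V_{\mathbf x'}} .$$

*Proof.* See Appendix A.2. □

**Theorem 1. (A reverse Shulman–Feder bound)** Every binary code of length $n$ with at least two words, used over the binary-input AWGN channel, satisfies

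$$P_{\max}\ \ge\ \frac{1}{eK_1^2n^2}\,\exp\{-nE_r(R_{\rm eff})\}. \tag{14}$$

For a linear code, the same bound holds for $P_{\rm e}$.

*Proof.* Let $m^*(\rho)>0$ be the maximum of $m_1(\rho)$ over all priors. The maximum exists by continuity. By (8), $\ln m^*$ is nondecreasing and Lipschitz. For every prior we have $p_2\le m_1(0)\le P_{\max}$, and (7) gives $m^*(1)\ge U$.

Fix $\rho\in(0,1)$ at which $m^*$ is differentiable, and let $\pi$ be a maximizing prior. Since ties have measure zero, dominated convergence gives

$$\pi_{\mathbf x}\frac{\partial m_1}{\partial\pi_{\mathbf x}}=m_1P_X(\mathbf x)$$

on the support of $\pi$. At a maximum, the partial derivatives are equal on that support. Hence $P_X=\pi$. The function $m_1$ for this prior touches $m^*$ from below at $\rho$, so their derivatives agree there. By (9) and (12),

$$\rho^2\frac{d}{d\rho}\frac{\ln m^*(\rho)}{\rho}\le nJ(\rho)+K_1n\sqrt{P_{\max}/m^*(\rho)}. \tag{15}$$

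Let $\rho_0$ be the largest $\rho\in[0,1]$ with $m^*(\rho)\le K_1^2n^2P_{\max}$. It is positive, because $m^*(0)\le P_{\max}$ and $K_1>1$. For $\rho>\rho_0$, the last term in (15) is at most 1. Since $J(\rho)/\rho^2=-(E_0(\rho)/\rho)'$, integration from $\rho_0$ to 1 yields

$$\ln U\le\ln m^*(1)\le\frac{\ln m^*(\rho_0)+nE_0(\rho_0)+1}{\rho_0}-nR_0 .$$

Therefore

$$\ln(K_1^2n^2P_{\max})\ge-n\,[E_0(\rho_0)-\rho_0R_{\rm eff}]-1\ge-nE_r(R_{\rm eff})-1. \qquad\square$$

**Remark 1.** Theorem 1 concerns the spectrum of an individual code. The average spectrum of an ensemble cannot in general be substituted, since it may be dominated by rare codes.

### 3.2 Optimality of the Bound

For a sequence of codes, let $E$ and $E_U$ be the limits of $-\frac1n\ln P_{\rm e}$ and $-\frac1n\ln U$, when they exist. Define $\eta\in(0,\delta_c)$ by $2\eta(1-\eta)=\delta_c$. We will use the inequalities

$$\ln2-\mathsf h(\delta_c)<\ln2-\mathsf h(\eta)\le R_{\rm crit}. \tag{16}$$

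To verify the second one, take $\rho=1$ in (10). The posterior $q=f_+/(f_++f_-)$ satisfies $\mathbb E_P[2q(1-q)]=\delta_c$. Since $\mathsf h(q)$ is a concave function of $q(1-q)$, Jensen's inequality gives $H_P(X|Y)\le\mathsf h(\eta)$.

**Lemma 3.** Let $R\in[R_{\rm crit},\ln2]$ and $h_n/n\to\delta\in[\delta_c,\frac12]$. There is a sequence of linear codes with $E_U=R_0-R$ and $E=E_r(R)$ for which

$$A_h\le\binom nh2^{-n}e^{nR+o(n)}$$

uniformly in $h\ge1$, with equality in the exponent at $h=h_n$.

*Proof.* Choose a uniformly random parity-check matrix with $\lfloor n(1-R/\ln2)\rfloor$ rows. By Markov's inequality, $A_h\le n^2\,\mathbb EA_h$ for all $h\ge1$ with probability at least $1-1/n$.

The events that distinct nonzero vectors are codewords are pairwise independent. By (16), $\mathbb EA_h\to\infty$ for $h=h_n$ and for $h=\lfloor\delta_cn\rfloor$. Chebyshev's inequality then gives $A_h\ge\frac12\mathbb EA_h$ at both weights, with probability tending to one.

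For such codes, (4) and (5) show that $R_{\rm SF}$ and $R_{\rm eff}$ both tend to $R$. Now (4) and (14) give $E=E_r(R)$. □

**Theorem 2. (The exponents allowed by the spectrum)** Consider sequences of binary linear codes over the binary-input AWGN channel.

(a) The attainable pairs $(E_U,E)$ are exactly those satisfying

$$R_0-\ln2\le E_U\le c,\qquad \max\{E_U,0\}\le E\le E_r(R_0-E_U). \tag{17}$$

(b) Let $R\in(R_{\rm crit},\ln2]$ and $h_n/n\to\delta\in[\delta_c,\frac12]$. Among sequences of any rate with

$$A_{h_n}\ge\binom n{h_n}2^{-n}e^{nR-o(n)},$$

the largest value of $\limsup-\frac1n\ln P_{\rm e}$ is exactly $E_r(R)$.

*Proof.* (a) The range of $E_U$ follows from $e^{-cn}\le B(c)\le(1+e^{-c})^n$. The remaining inequalities follow from $P_{\rm e}\le\min\{U,1\}$ and Theorem 1.

Conversely, fix a value $x$ of $E_U$ in this range. If $x\ge0$, a code with a single nonzero word, of weight $xn/c+o(n)$, attains $(x,x)$. This settles the case $x\ge E_{\rm crit}$.

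If $x<E_{\rm crit}$, take the codes of Lemma 3 with length $\lfloor\tau n\rfloor$ and parameter $R=R_0-x/\tau\in[R_{\rm crit},\ln2]$, and pad them with zeros to length $n$. They have

$$E_U=x,\qquad E=\tau E_r(R_0-x/\tau).$$

The last expression is continuous in $\tau$ and equals the upper endpoint in (17) at $\tau=1$. It reaches the lower endpoint at $\tau=x/E_{\rm crit}$ if $x>0$, and at $\tau=x/(R_0-\ln2)$ if $x<0$. If $x=0$, it tends to zero with $\tau$. All the pairs in (17) are therefore attained.

(b) By Lemma 3 and Theorem 1, it suffices to prove that $\liminf R_{\rm eff}\ge R$. For $\delta=\delta_c$, this follows from (5).

Suppose that $\delta>\delta_c$, and view the code $\mathcal C$ as a subspace of $\mathbb F_2^n$. Let $\mathbf s,\mathbf s'$ be independent and uniform among the vectors of weight $\lfloor\eta n\rfloor$. Let $\mathbf b$ be an independent i.i.d. Bernoulli$(q)$ vector, where $q\in(0,\frac12]$ satisfies $(1-2\delta_c)(1-2q)=1-2\delta$.

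The normalized weight of $\mathbf s+\mathbf s'+\mathbf b$ tends to $\delta$ in probability. Its probability mass function depends only on the weight, and changes by a bounded factor when one coordinate is flipped. Each vector of weight $h_n$ thus has probability $e^{o(n)}/\binom n{h_n}$. By Cauchy–Schwarz, no coset of $\mathcal C$ is more likely to contain $\mathbf s+\mathbf s'$ than $\mathcal C$ itself. Hence

$$2^{-n}e^{nR-o(n)}\le\Pr(\mathbf s+\mathbf s'+\mathbf b\in\mathcal C)\le\Pr(\mathbf s+\mathbf s'\in\mathcal C).$$

The law of $\mathbf s$ is at most $e^{o(n)}$ times the i.i.d. Bernoulli$(\eta)$ law. Treating the event $\mathbf s=\mathbf s'$ separately and using (5), we obtain

$$e^{nR-o(n)}\le e^{n(\ln2-\mathsf h(\eta))}+e^{nR_{\rm eff}}.$$

The first term on the right is negligible by (16), since $R>R_{\rm crit}$. □

**Remark 2.** With $q=\frac12$, the last argument shows that linear codes of rate $R>R_{\rm crit}$ have $R_{\rm eff}\ge R-o(1)$. Theorem 1 therefore contains the sphere-packing exponent for these codes. Part (b) says that a single spectral line can force the same conclusion as the rate does.

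## 4 Asymptotic Exactness of the Union Bound and the TSB

To pass from exponents to ratios, we bound the probability that two codewords both beat the transmitted one. The prior is uniform throughout this section.

**Lemma 4.** For every binary linear code with more than two words and every $\gamma>0$,

$$p_3\le\frac{2U}{\gamma\sqrt n}+e^{\gamma n}B(c)^2 .$$

*Proof.* See Appendix A.3. □

**Theorem 3. (Asymptotic equality in the union bound)** Let $0<\gamma\le1$. Suppose that a binary linear code of length $n$ satisfies at least one of the conditions

$$\text{(a)}\quad P_{\rm e}\le e^{-n(E_{\rm crit}+\gamma)},\qquad\qquad\text{(b)}\quad B(c/2)\le e^{-\gamma n}.$$

Then

$$\Big(1-\frac{K}{\gamma^3\sqrt n}\Big)U\le P_{\rm e}\le U, \tag{18}$$

where $K$ depends only on $c$.

*Proof.* If $M=2$, then $P_{\rm e}=U$. Assume that $M>2$. Taking $K\ge1$, we may also assume that $\gamma^3\sqrt n\ge1$.

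For $T\ge1$, the law $P_{Y|X=\mathbf x}$ is supported on the error event of $\mathbf x$, whose $W_{\mathbf x}$-probability is $P_{\rm e}$. Thus

$$D_T(1)\ge\ln(1/P_{\rm e}). \tag{19}$$

Write $m\triangleq m_2(1)$. We show that, under either condition,

$$m\le\frac{4K_1^2}{\gamma^2}\,p_3+2e^{-\gamma n/2}P_{\rm e},\qquad e^{\gamma n}B(c)\le\frac{K_2}{\gamma n}. \tag{20}$$

*Case (a).* By (12) and (19), $m_T(1)\le K_1^2\gamma^{-2}p_{T+1}$ for $T=1,2$. The case $T=2$ gives the first inequality in (20). The case $T=1$, with (7), gives $U\le K_1^2\gamma^{-2}P_{\rm e}\le K_1^2\sqrt n\,P_{\rm e}$. By (3),

$$e^{\gamma n}B(c)\le K_0K_1^2\,n\,e^{-nE_{\rm crit}},$$

which implies the second inequality.

*Case (b).* The second inequality follows from $B(c)\le B(c/2)^2\le e^{-2\gamma n}$. For the first, note that the pairs $\mathbf x=\mathbf x'$ have total $\widetilde P$-mass at most $P_{\rm e}/m$. A pair at distance $h\ge1$ has mass at most $e^{-ch}/(Mm)$. Jensen's inequality gives

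$$e^{c\bar d/2}\le\frac{P_{\rm e}+B(c/2)}{m}\le\frac{2e^{-\gamma n}}{m}.$$

Combining this with (13) and (19), we get

$$\ln\frac{m}{2P_{\rm e}}\le-\gamma n+K_1n\sqrt{p_3/m}.$$

Hence either $K_1\sqrt{p_3/m}\ge\gamma/2$ or $m\le2e^{-\gamma n/2}P_{\rm e}$. This proves (20).

Lemma 4, (3) and (20) now give $p_3\le(2+K_0K_2)U/(\gamma\sqrt n)$. Substituting this into the first inequality of (20), and using $U-P_{\rm e}\le m$, proves (18). □

**Remark 3.** Both conditions are sharp. For $R>R_{\rm crit}$, the codes of Lemma 3 have $E>E_U$, so $U/P_{\rm e}$ grows exponentially. Letting $R\downarrow R_{\rm crit}$ shows that $E_{\rm crit}$ cannot be lowered in (a), at any SNR.

As $c\to0$, one has $R_0\sim c/2$ and $R_{\rm crit}\sim c/4$. For fixed $1\le\kappa<2$ and small $c$, we can therefore choose $R$ above the critical rate at SNR $c$ and below the cutoff rate at SNR $c/\kappa$. The codes of Lemma 3 then have exponentially small $B(c/\kappa)$. So the factor 2 in (b) cannot be replaced by a smaller universal constant.

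**Corollary 1.** Consider binary linear codes of dimension at least two for which $E$, $E_U$ and the exponent $E_{\rm TSB}$ of the optimized TSB exist. Then

$$0\le E-E_{\rm TSB}\le E_r(R_0).$$

If any of the three exponents is at least $E_{\rm crit}$, then all three are equal. Under either condition of Theorem 3, with $\gamma$ fixed, the TSB equals $(1+O(n^{-1/2}))P_{\rm e}$.

*Proof.* Letting the radius of the cone in [18, Eq. (19)] tend to zero or to infinity gives

$$P_{\rm e}\le{\rm TSB}\le\min\{1,\ U+Q(\sqrt{2cn})\}.$$

A linear code of dimension at least two has a nonzero word of weight at most $2n/3$, so $Q(\sqrt{2cn})\le e^{-cn/3}U$. The last claim now follows from Theorem 3. We also obtain

$$\max\{E_U,0\}\le E_{\rm TSB}\le E\le E_r(R_0-E_U).$$

The function $x\mapsto E_r(R_0-x)$ has slopes in $[0,1]$, so it exceeds $\max\{x,0\}$ by at most $E_r(R_0)$. It equals $x$ for $x\ge E_{\rm crit}$, and is smaller than $E_{\rm crit}$ otherwise. This proves the first two claims. □

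By [18], the statements about exponents apply equally to the ITSB and the AHP bound.

## 5 Summary and Conclusions

On the binary-input AWGN channel, the union bound of a binary code implies a lower bound on its maximal error probability. The exponent of this lower bound is the random coding exponent at the effective rate, and it is the best exponent that can be inferred from the value of the union bound.

For linear codes whose error exponent is at least $E_{\rm crit}$, the coincidence of exponents found in [18] is unavoidable, because the TSB already has the true exponent. Above $E_{\rm crit}$, and also whenever the union bound has a positive exponent at half the SNR, no upper bound can asymptotically improve on the TSB even by a constant factor.

Below $E_{\rm crit}$, our results give the exact range of $E$ in terms of $E_U$, but they do not in general determine $E$ for a particular code. The sharp analogue of Theorem 2(b) for normalized weights below $\delta_c$ is left open. The constants have not been optimized, and the bounds are intended for long codes.

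## Appendix

### A.1 Proof of Lemma 1

If $\alpha_+\alpha_-=0$, the left side of (11) vanishes. Otherwise, by homogeneity, we may take $\alpha_b=\frac12e^{b\theta}$ with $\theta\in\mathbb R$. Put $z=\theta+\beta y$ and $v=2c\beta^2$. By (2),

$$F=g^\beta\cosh z,\qquad\frac{\alpha_bf_bF^\rho}{W_b}=\frac12\chi_b(\theta)\psi_b(z),$$

where $\chi_b(z)\triangleq e^{b(1+\rho)z}$ and $\psi_b(z)\triangleq(e^{-bz}\cosh z)^\rho$.

Let $\mathsf P_u$ denote convolution with the $N(0,u)$ density, and let $\mathsf P^b_u\psi(z)\triangleq\mathsf P_u\psi(z+b(1+\rho)u)$. Under $W_b$, the mean of $\psi(z)$ is $\mathsf P_v^b\psi(\theta)$. Differentiating $\mathsf P^b_{v-u}[(\mathsf P^b_u\psi_b)\ln\mathsf P^b_u\psi_b](\theta)$ in $u$ gives the usual de Bruijn formula

$$\mathcal E_b(\alpha_bf_bF^\rho)=\frac{\chi_b(\theta)}4\int_0^v\mathsf P^b_{v-u}\Big[\frac{(\mathsf P^b_u\psi_b')^2}{\mathsf P^b_u\psi_b}\Big](\theta)\,du. \tag{A.1}$$

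The differentiation is justified because all functions involved are smooth and grow at most exponentially.

Completing the square gives $\chi_b\mathsf P^b_u\psi=e^{-(1+\rho)^2u/2}\,\mathsf P_u[\chi_b\psi]$. Also $(1+\rho)^2v/2=c$, and

$$\chi_b\psi_b=e^{bz}\cosh^\rho z\triangleq k_b,\qquad\chi_b\psi_b'=-b\rho\cosh^{\rho-1}z .$$

Define

$$\Gamma_u\triangleq\mathsf P_u\cosh^{1+\rho}=\frac{\mathsf P_uk_++\mathsf P_uk_-}2,\qquad\Lambda_u\triangleq\frac{(\mathsf P_u\cosh^{\rho-1})^2}{(\mathsf P_uk_+)(\mathsf P_uk_-)}.$$

Summing (A.1) over $b$, we obtain

$$\sum_b\mathcal E_b(\alpha_bf_bF^\rho)=\frac{\rho^2e^{-c}}2\int_0^v\mathsf P_{v-u}[\Gamma_u\Lambda_u](\theta)\,du. \tag{A.2}$$

In addition, $\int F^{1+\rho}=e^{-c}\,\mathsf P_{v-u}\Gamma_u(\theta)$ for every $u\in[0,v]$.

The function $\Lambda_u$ is even and nonincreasing in $|z|$. Indeed, $\cosh^{\rho-1}$ has these properties because $\rho\le1$, and Gaussian convolution preserves them. Each $k_b$ is log-convex, and Gaussian convolution preserves log-convexity by Hölder's inequality. The denominator of $\Lambda_u$ is therefore even and log-convex, hence nondecreasing in $|z|$.

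For $u<v$, let $\mu_u$ be the probability measure with density proportional to $\Gamma_u(z)e^{-z^2/(2(v-u))}$. By evenness and Chebyshev's association inequality in the variable $|z|$,

$$\frac{\mathsf P_{v-u}[\Gamma_u\Lambda_u](\theta)}{\mathsf P_{v-u}\Gamma_u(\theta)}=\frac{\int\Lambda_u(z)\cosh\frac{\theta z}{v-u}\,d\mu_u}{\int\cosh\frac{\theta z}{v-u}\,d\mu_u}\le\int\Lambda_u\,d\mu_u .$$

The right side is the value of the ratio at $\theta=0$. Thus (A.2) divided by $\int F^{1+\rho}$ is largest at $\theta=0$, where it equals $J(\rho)$ by (10). This proves (11).

For $\rho=1$, we have $v=c/2$ and

$$\Gamma_u\Lambda_u=\sum_b\frac1{1+e^{2bz+2u}}\le1 .$$

Hence (A.2) is at most $ce^{-c}/4=c\,\alpha_+\alpha_-\int f_+f_-$. □

### A.2 Proof of Lemma 2

Write $m=m_T(\rho)$. Applying (6) to each $\nu_{\mathbf x}$ gives

$$mD_T(\rho)\le\sum_{i=1}^n\int\sum_{\mathbf x}\mathcal E_{x_i}(\nu_{\mathbf x})\,d\mathbf y_{\sim i}. \tag{A.3}$$

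Fix $i$ and $\mathbf y_{\sim i}$, and regard everything as a function of $y_i$. Then $V_{\mathbf x}^\beta=a_{\mathbf x}f_{x_i}$ for positive numbers $a_{\mathbf x}$. Order them as $a_{(1)}\ge a_{(2)}\ge\cdots$, and put

$$s\triangleq a_{(T+1)},\qquad\Sigma\triangleq\sum_{j>T}a_{(j)} .$$

Let $\overline W$ and $\underline W$ be the pointwise maximum and minimum of $W_+$ and $W_-$. Order statistics are monotone in their arguments, so

$$s\underline W^\beta\le V_{(T+1)}^\beta\le s\overline W^\beta,\qquad\Sigma\underline W^\beta\le G\le\Sigma\overline W^\beta. \tag{A.4}$$

For each $b$, select the $T$ words with $x_i=b$ that have the largest $a_{\mathbf x}$, or all such words if there are fewer. Let $S$ be the set of selected words, so $|S|\le2T$. Outside a set of outputs of measure zero, every word not in $S$ has rank greater than $T$. Define

$$\alpha_b\triangleq\sum_{\mathbf x\notin S,\ x_i=b}a_{\mathbf x},\qquad F\triangleq\alpha_+f_++\alpha_-f_- .$$

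The $T$ words of highest likelihood $V_{\mathbf x}$ belong to $S$. So at most $T$ words of $S$ contribute to $G$, and

$$0\le G-F\le Ts\overline W^\beta. \tag{A.5}$$

Split $\nu_{\mathbf x}$ into the main part $\mathbf 1\{\mathbf x\notin S\}V_{\mathbf x}^\beta F^\rho$ and a nonnegative remainder. By subadditivity, we may bound the two parts separately.

*Main parts.* The main parts of words with the same $i$th symbol are proportional to each other. By homogeneity and Lemma 1, their total contribution is

$$\sum_b\mathcal E_b(\alpha_bf_bF^\rho)\le J(\rho)\int G^{1+\rho}\,dy_i .$$

They therefore contribute at most $nJ(\rho)m$ to (A.3).

For $\rho=1$, we may instead use the second bound in Lemma 1. The quantity $2\alpha_+\alpha_-f_+f_-$ is at most the sum of $\sqrt{V_{\mathbf x}V_{\mathbf x'}}$ over ordered pairs with $x_i\ne x_i'$ whose ranks both exceed $T$. The contribution to (A.3) is then at most $\frac c2\bar d\,m$.

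*Remainders.* Let

$$K_3\triangleq1+\int\overline W\ln(\overline W/W_+)<\infty .$$

If $0\le\nu\le\overline W$, then $\mathcal E_b(\nu)\le K_3$ for both $b$, by symmetry and because $-x\ln x\le1$. By homogeneity, $0\le\nu\le\tau\overline W$ implies $\mathcal E_b(\nu)\le K_3\tau$.

For $\mathbf x\in S$, the remainder is $\nu_{\mathbf x}$ itself. By (A.4), it is at most $s\Sigma^\rho\overline W$.

The remainders of the words outside $S$ with $x_i=b$ are proportional to each other, so they can be merged into one function. By concavity of $x^\rho$, (A.4) and (A.5), this function satisfies

$$\alpha_bf_b(G^\rho-F^\rho)\le F(G^\rho-F^\rho)\le\rho(G-F)F^\rho\le Ts\Sigma^\rho\overline W .$$

All remainders together thus contribute at most $4TK_3s\Sigma^\rho\le8K_3s\Sigma^\rho$ to the inner sum in (A.3).

Let $\omega\triangleq\int\underline W=2Q(\sqrt{2c})$. The lower bounds in (A.4) give

$$\omega\int s^{1+\rho}\,d\mathbf y_{\sim i}\le p_{T+1},\qquad\omega\int\Sigma^{1+\rho}\,d\mathbf y_{\sim i}\le m .$$

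By Hölder's inequality, and since $p_{T+1}\le m$ and $\beta\ge\frac12$,

$$\int s\Sigma^\rho\,d\mathbf y_{\sim i}\le\frac m\omega\Big(\frac{p_{T+1}}m\Big)^\beta\le\frac m\omega\sqrt{\frac{p_{T+1}}m}.$$

Summing over $i$ and dividing (A.3) by $m$ proves (12) and (13), with $K_1=8K_3/\omega$. □

### A.3 Proof of Lemma 4

Identify codewords with their supports, and let the zero word be sent, so that the $y_i$ are i.i.d. $N(2c,2c)$. The log-likelihood ratio of $\mathbf u$ against the zero word is $L_{\mathbf u}=-2\sum_{i\in\mathbf u}y_i$. If the transmitted word has rank three, then two of these ratios are positive. Hence

$$p_3\le\sum_{\mathbf u\ne\mathbf 0}\Pr\Big(0<\max_{\mathbf v\notin\{\mathbf 0,\mathbf u\}}L_{\mathbf v}\le L_{\mathbf u}\Big), \tag{A.6}$$

where $\mathbf u$ and $\mathbf v$ range over codewords.

Call $\mathbf u$ *decomposable* if $2c|\mathbf v\setminus\mathbf u|\le\gamma n$ for some codeword $\mathbf v\notin\{\mathbf 0,\mathbf u\}$. Since $|\mathbf v|+|\mathbf u+\mathbf v|=|\mathbf u|+2|\mathbf v\setminus\mathbf u|$, such a word satisfies

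$$\Pr(L_{\mathbf u}>0)\le e^{-c|\mathbf u|}\le e^{\gamma n}e^{-c|\mathbf v|}e^{-c|\mathbf u+\mathbf v|}.$$

The pair of nonzero codewords $(\mathbf v,\mathbf u+\mathbf v)$ determines $\mathbf u$. So the decomposable words contribute at most $e^{\gamma n}B(c)^2$ to (A.6).

Now let $\mathbf u$ be a word of weight $h$ that is not decomposable, and condition on $L_{\mathbf u}=\lambda\in(0,\gamma n]$. Then $y_i=-\lambda/(2h)+\xi_i$ on $\mathbf u$, and $y_i=2c+\xi_i$ elsewhere. Here $\boldsymbol\xi$ is a centered isotropic Gaussian vector in a subspace of dimension $n-1$. For $\mathbf v\notin\{\mathbf 0,\mathbf u\}$, we can write $L_{\mathbf v}=\ell_{\mathbf v}(\boldsymbol\xi)-d_{\mathbf v}$, where $\ell_{\mathbf v}$ is linear and

$$d_{\mathbf v}=4c|\mathbf v\setminus\mathbf u|-\frac{\lambda|\mathbf v\cap\mathbf u|}h\ge2\gamma n-\lambda\ge\gamma n .$$

Let $\mathcal K\triangleq\{\boldsymbol\xi:\ell_{\mathbf v}(\boldsymbol\xi)\le d_{\mathbf v}\text{ for all such }\mathbf v\}$ and $\epsilon\triangleq\lambda/(\gamma n)$. Then $\mathcal K\subseteq(1+\epsilon)\mathcal K$, and the event in (A.6) implies that $\boldsymbol\xi\in(1+\epsilon)\mathcal K\setminus\mathcal K$.

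The probability of this event is at most the total variation distance between the laws of $\boldsymbol\xi/(1+\epsilon)$ and $\boldsymbol\xi$. With $w=\ln(1+\epsilon)$, the divergence of the first law from the second is

$$\frac{n-1}2\,(e^{-2w}-1+2w)\le n\epsilon^2 .$$

By Pinsker's inequality, the conditional probability is at most $\epsilon\sqrt n=\lambda/(\gamma\sqrt n)$. For $\lambda>\gamma n$, the same bound holds trivially.

Finally, the density of $L_{\mathbf u}$ on $\lambda>0$ is proportional to $e^{-\lambda/2-\lambda^2/(16ch)}$, so $\mathbb E[L_{\mathbf u}\mid L_{\mathbf u}>0]\le2$. The term of $\mathbf u$ in (A.6) is thus at most $2Q(\sqrt{2ch})/(\gamma\sqrt n)$. Summing over $\mathbf u$ completes the proof. □
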